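# Tight Sample Complexity Bounds for Robust Mean Estimation with Mean-Shift Contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the location of a known distribution $D$ on $\mathbb R^d$ when an $\alpha$-fraction of the samples come from arbitrary translates of $D$. Diakonikolas, Iakovidis, Kane and Liu bounded the sample complexity in terms of the size $\delta$ of the characteristic function at a single witness frequency. They showed that $\widetilde O(d/\delta^2)$ samples suffice, and that $\delta^{-\Omega(1)}$ are necessary in one dimension. We close this polynomial gap by replacing $\delta$ with a norm $\rho$ of a filtered copy of $D$. Up to a small change in the filter's threshold and in the accuracy, $\Omega(\alpha/\rho^2)$ samples are necessary for every distribution in every dimension, and $\widetilde O(d/\rho^2)$ suffice for every density of bounded variation. We also show that no power of $\delta$ can play this role, and we find the best possible exponents in terms of $\delta$. As applications, we obtain rates that are optimal up to constants for Laplace distributions and sums of uniforms, and the exact constant in the exponent for the Gaussian. The main tool is a division argument which shows that one contamination scheme is nearly least favorable for all base distributions at once.

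## 1 Introduction

Robust statistics asks how accurately a parameter can be learned when part of the data violates the model. In Huber's model [Hub64] the outliers are unrestricted, and the error in estimating a Gaussian mean stays proportional to their frequency however many samples are drawn. This barrier can disappear if the corruption happens before the measurement noise is added. That is the setting of empirical null estimation in multiple testing [Efr04, JC07, CJ10], and it leads to the following model.

**Definition 1.1 (Mean-Shift Contamination Model).** Let $\alpha\in(0,1/2)$ and let $D$ be a known distribution on $\mathbb R^d$. The contaminated distributions with location $\mu$ form the set
$$\mathcal P_\mu=\{D*((1-\alpha)\delta_\mu+\alpha Q):\ Q\text{ a distribution on }\mathbb R^d\}.$$
The sample complexity $n^*(\epsilon)$ is the least $n$ for which some estimator, given $n$ i.i.d. samples from any $P\in\mathcal P_\mu$ with any $\mu$, achieves $\|\widehat\mu-\mu\|<\epsilon$ with probability at least $2/3$.

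If $D$ is centered, then $\mu$ is the mean of the clean samples.

For the Gaussian, Kotekal and Gao [KG25] found the minimax error up to constants, and [DIKP25] gave a computationally efficient multivariate estimator. Efficient estimators for slowly decaying characteristic functions appear in [KKLZ26]. Kotekal and Gao also gave an upper bound for non-Gaussian noise and asked for a matching lower bound.

The strongest general result we know of is due to Diakonikolas, Iakovidis, Kane and Liu [DIKL26]. With $\phi_D$ the characteristic function of $D$, it is expressed through
$$\delta(\epsilon,a)=\inf_{\|v\|\ge\epsilon}\ \sup\{|\phi_D(\omega)|:\ |\sin(\pi v\cdot\omega)|\ge a\}.$$
Under regularity assumptions, they prove an upper bound of $\widetilde O_\alpha(d/\delta^2)$ at thresholds $a>2\alpha/(1-\alpha)$. For $d=1$ they prove a lower bound at a threshold $c\alpha$, where $c$ is a small constant. That bound is $\delta^{-1/6}$ as stated, and its proof yields $\delta^{-1/3}$. For the univariate Laplace distribution, their stated bounds are $\epsilon^{-1/2}$ and $\epsilon^{-4}$.

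*Is there one quantity that bounds the sample complexity from both sides with the same exponent?* We show that there is.

### 1.1 Our Results

For a threshold $a\in(0,1)$, define the periodic filter
$$\psi_a(\theta)=(1-e^{2\pi i\theta})\Big(1-\frac{a}{|\sin\pi\theta|}\Big)_+ .$$
Let $D^{v,a}$ be the signed measure with Fourier transform $\psi_a(v\cdot\omega)\phi_D(\omega)$. It is the difference between $D$ and its shift by $v$, soft-thresholded so that only the witness frequencies remain. Define
$$\|u\|_D^2=\inf_Q\int\Big(\frac{du}{d(D*Q)}\Big)^2d(D*Q),\qquad \rho(\epsilon,a)=\inf_{\|v\|\ge\epsilon}\|D^{v,a}\|_D ,\tag{1}$$
where $Q$ ranges over distributions, and the integral is infinite unless $u\ll D*Q$.

For a univariate density of bounded variation the norm is explicit. With constants depending only on $D$, Lemma A.4 gives
$$\|u\|_D\asymp\sum_{j\in\mathbb Z}\|u\|_{L^2[j,j+1]}.$$
The two thresholds that matter are
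$$a_+=\frac{\alpha}{1-\alpha},\qquad a_-=\frac{a_+}{\sqrt{1+a_+^2}}=(1-O(\alpha^2))\,a_+ .$$

**Theorem 1.2 (Informal Main Result; see Theorems 3.2 and 4.1).** *Fix a small $\eta>0$. For every distribution $D$ on $\mathbb R^d$,*
$$n^*(\epsilon)=\Omega_\eta\Big(\frac{\alpha}{\rho(2\epsilon,(1-\eta)a_-)^2}\Big).$$
*If $D$ has a density of bounded variation, then*
$$n^*(\epsilon)=\widetilde O_\eta\Big(\frac{d}{\rho(\epsilon,(1+\eta)a_+)^2}\Big),$$
*where $\widetilde O$ hides one logarithm. For $d=1$, the upper bound holds with $\rho(2\epsilon,\cdot)$ in place of $\rho(\epsilon,\cdot)$.*

This strengthens both halves of the main theorem of [DIKL26].

- **Upper bound.** For $A>a$ we have $\rho(\epsilon,a)\ge2(A-a)\delta(\epsilon,A)$, so the bound $\widetilde O(d/\delta^2)$ follows. The gain can be exponential. For the uniform distribution on a ball, $\widetilde O(d^{3/2})$ samples suffice at an accuracy where $\delta\le2^{-d/2}$ (Proposition D.6).
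- **Lower bound.** It needs no assumption on the dimension, smoothness or tails. For fixed $\alpha$ and under the assumptions of [DIKL26], it gives $\delta^{-2/3}$. Neither this exponent nor the exponent $2$ in the upper bound can be improved (Remark 4.3).
- **Thresholds.** Their ratio is $1+O(\eta+\alpha^2)$ instead of a large constant.

For light tails, the answer can be read from $|\phi_D|$ alone. Fix $\alpha$ and a bounded density of bounded variation with all moments finite. Then, with the same slack in $(\epsilon,a)$, we have $n^*=I^{-1+o(1)}$, where
$$I(\epsilon,a)=\inf_{\|v\|\ge\epsilon}\int\big(|\sin(\pi v\cdot\omega)|-a\big)_+^2\,|\phi_D(\omega)|^2\,d\omega .$$
This follows from (2) and Corollary 4.2. Table 1 gives sharper results for the examples studied in [DIKL26].

**Table 1.** Sample complexity under mean-shift contamination. In the first row, $\alpha<1/2$ is fixed and $\epsilon\to0$. In the others, $\alpha\le1/4$.

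| $D$ | Upper bound [DIKL26] | Lower bound, $d=1$ [DIKL26] | This work |
|---|---|---|---|
| $\mathcal N(0,1)$ | $e^{O(\alpha^2/\epsilon^2)}$ | $e^{\Omega(\alpha^2/\epsilon^2)}$ | $e^{(1+o(1))\arcsin^2(a_+)/\epsilon^2}$ |
| Product Laplace, $\epsilon\le\frac{\alpha}{2\sqrt d}$ | $\widetilde O(d\alpha^2/\epsilon^4)$ | $\Omega((\alpha/\epsilon)^{1/2})$ | $\Theta(\alpha d^{3/2}/\epsilon^3)$ |
| $\mathrm{Unif}[-1,1]$, $\epsilon\le\frac13$ | $\widetilde O(1/\epsilon^2)$ † | $\Omega((\alpha/\epsilon)^{1/6})$ | $\Theta(1/\epsilon)$ |
| $\mathrm{Unif}[-1,1]^{*m}$, $m\ge2$, $\epsilon\le\alpha^2$ | $\widetilde O_m(\alpha^{2m-2}/\epsilon^{2m})$ | $\Omega((\alpha/\epsilon)^{(2m-1)/6})$ | $\Theta_m(\alpha^{2m-2}/\epsilon^{2m-1})$ |

† This is the bound proved in their appendix. Their table lists $\widetilde O(1/\epsilon)$.

**Remark 1.3 (Remaining Slack).** Apart from the arguments of $\rho$, the two bounds differ by a logarithm and by the factors $d$ and $\alpha$. Neither factor can be dropped (Remark D.4 and Corollary D.5). When $\phi_D$ decays very fast, the small difference between the thresholds can still change $\rho$ substantially. For the Gaussian we remove that difference separately. Our general estimator is not computationally efficient.

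**Related Work.** Matching characteristic functions on an interval is the lower bound method of [KG25]. Frequency witnesses, and matching on periodic bands, are due to [DIKL26]. It is classical that Hellinger distances between convex models govern testing and estimation [Bir83, LC86, DL91]; see [PW19] for a $\chi^2$ version. Our contribution is to evaluate that distance in the present model.

We also borrow three standard devices: the geometric series from the proof of Wiener's $1/f$ lemma, the dominating background density of deconvolution lower bounds [Fan91], and the probe functionals of change-point estimation [GTZ06].

### 1.2 Notation and Preliminaries

We write $\delta_x$ for a point mass, $D_x=D*\delta_x$, and $\mathcal B(R)$ for the closed ball of radius $R$ about the origin. A finite signed measure $u$ has total variation norm $\|u\|_1$ and Fourier transform $\widehat u(\omega)=\int e^{2\pi i\omega\cdot x}du(x)$, so that $\phi_D=\widehat D$. We identify absolutely continuous measures with their densities. The Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Constants in $\lesssim$ are universal unless stated otherwise.

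Throughout, $z(\theta)=1-e^{2\pi i\theta}$ and $s(\theta)=|\sin\pi\theta|$, so $|z|=2s$. For a periodic function $m(\theta)=\sum_jc_je^{2\pi ij\theta}$, put
$$\|m\|_A=\sum_j|c_j|,\qquad [m]_v=\sum_jc_j\delta_{jv}.$$
The measure $[m]_v$ has transform $m(v\cdot\omega)$ and norm at most $\|m\|_A$. All our filters satisfy $m(-\theta)=\overline{m(\theta)}$, so their coefficients are real. In this notation $D^{v,a}=[\psi_a]_v*D$, and $\|\psi_a\|_A\lesssim1$ by Lemma A.5.

## 2 Our Techniques

**Upper Bound.** The norm in (1) has two useful properties. It is dominated by the Hellinger distance between contaminated distributions, and it satisfies $\|\nu*u\|_D\le\|\nu\|_1\|u\|_D$. It therefore suffices to recover $D^{v,a}$ from $P_0-P_1$, for any $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_v$, by convolving with a measure of bounded norm.

The transform of $P_0-P_1$ is proportional to $\phi_D\cdot(z-2a_+\widehat\xi)$, where the adversary chooses $\xi$ subject to $\|\xi\|_1\le1$. On the support of $\psi_a$ the first term dominates, so we can divide by the bracket using a geometric series. The series converges in total variation, at a rate that does not depend on $D$, $d$ or the adversary. In this way all witness frequencies contribute at once.

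**Lower Bound.** Here we divide in the opposite direction. The adversary spends most of its budget cancelling $z$ on the bands where $s$ is small. A duality argument shows that this is possible for bands reaching up to $a_-$. What is left is $\psi_a$ times a filter of bounded norm, so the two hard distributions differ by $O(\rho)$ in $\|\cdot\|_D$.

The rest of the budget goes to a background $D*Q$ shared by both hypotheses, with $Q$ nearly optimal in (1). This bounds the squared Hellinger distance by $O(\rho^2/\alpha)$. The argument of [DIKL26] tensorizes total variation instead, which loses the square.

## 3 Sample-Efficient Algorithm

The estimator is a tournament in the style of Le Cam and Birgé. It relies on the following condition.

**Definition 3.1 (Separation).** The model is *$(\epsilon,R,h)$-separated* if $H(P_0,P_1)\ge h$ whenever $P_0\in\mathcal P_0$, $P_1\in\mathcal P_v$ and $\epsilon\le\|v\|\le2R$.

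We call $D$ *$M$-regular* if it has a density and $\|D-D_x\|_1\le M\|x\|$ for all $x$. This is the bounded variation condition. The derivative assumption of [DIKL26, Theorem 3.2] implies it with $M=\sqrt d\,M_1$. We do not need their Lipschitz assumption on $\phi_D$.

> **Algorithm 1.**
> **Input:** $D,\alpha,\epsilon,R,M,\tau$ and $n$ contaminated samples.
> **Output:** a confidence set for $\mu$.
> 1. If $\epsilon>2R$, return $\mathcal B(R)$.
> 2. Set $\gamma=\tau/(nM)$. Take a $\gamma$-cover $\mathcal C\subset\mathcal B(R)$ of size at most $(1+2R/\gamma)^d$.
> 3. For each pair $x,y\in\mathcal C$ with $\|x-y\|\ge\epsilon-2\gamma$, test $\mathcal P_x$ against $\mathcal P_y$ using Fact A.1.
> 4. Return the union of the closed $\gamma$-balls around the points that lost no test.

**Theorem 3.2 (Upper Bound).** *Let $D$ be $M$-regular, $\|\mu\|\le R$, $a_+<a<1$ and $\tau\le1/3$. Suppose that $h=c(1-a_+/a)^2\rho(\epsilon,a)$ is positive, where $c$ is a small universal constant. With*
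$$n=O\Big(\frac d{h^2}\log\frac{d(2+MR)}{h\tau}\Big)$$
*samples, Algorithm 1 returns a set of diameter less than $\epsilon$ that contains $\mu$ with probability at least $1-\tau$.*

On that event, every point of the set has error less than $\epsilon$. For $d=1$, the midpoint of its convex hull has error less than $\epsilon/2$. The bound on $\|\mu\|$ is removed in Remark B.1.

Since $|\psi_a|=2(s-a)_+$, Lemma A.3(ii) and Plancherel's theorem give
$$\rho(\epsilon,a)\ge2(A-a)\,\delta(\epsilon,A)\quad(A>a),\qquad \rho(\epsilon,a)^2\ge\frac{4I(\epsilon,a)}{\|p\|_\infty},\tag{2}$$
where $p$ is the density of $D$. The choice $a=3a_+/2$ and $A>2a_+$ recovers the upper bound of [DIKL26], up to the argument of the logarithm.

*Proof of Theorem 3.2.* The main step is to extract $D^{v,a}$ from an arbitrary pair of contaminated distributions.

**Claim 3.3 (Fourier Division).** *Let $a_+<a<1$, $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_v$. There is a signed measure $\nu$ with $\|\nu\|_1\lesssim(1-a_+/a)^{-2}$ and $\nu*(P_0-P_1)=(1-\alpha)D^{v,a}$.*

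*Proof.* Let $Q_0,Q_1$ be the outlier shift distributions and set $\xi=(Q_1-Q_0)/2$. Evaluating periodic functions at $v\cdot\omega$, we have
$$\widehat P_0-\widehat P_1=(1-\alpha)\,\phi_D\cdot(z-2a_+\widehat\xi\,).$$
Let $m_j=(1-a/s)_+(2a/z)^j$, taken to be zero where $s\le a$. Lemma A.5 gives $\|m_j\|_A\lesssim j+1$. Since $\|\xi\|_1\le1$, the series
$$\nu=\sum_{j\ge0}(a_+/a)^j\,[m_j]_v*\xi^{*j}$$
converges, and $\|\nu\|_1\lesssim\sum_j(j+1)(a_+/a)^j=(1-a_+/a)^{-2}$.

Where $s\le a$, both $\widehat\nu$ and $\psi_a$ vanish. Elsewhere $|2a_+\widehat\xi/z|<1$, and
$$\widehat\nu=\frac{1-a/s}{1-2a_+\widehat\xi/z}=\frac{\psi_a}{z-2a_+\widehat\xi}.$$
So the two sides of the claimed identity have the same Fourier transform. ∎

The average $(P_0+P_1)/2$ has the form $D*Q$. Using this $Q$ in (1) gives
$$\|P_0-P_1\|_D^2\le2\int\frac{(dP_0-dP_1)^2}{dP_0+dP_1}\le4H^2(P_0,P_1).$$
Claim 3.3 and Lemma A.3(i) now show that
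$$\|D^{v,a}\|_D\lesssim(1-a_+/a)^{-2}H(P_0,P_1).$$
Hence the model is $(\epsilon,R,h)$-separated. The following standard claim, proved in Appendix B, completes the proof.

**Claim 3.4 (Tournament).** *The conclusion of Theorem 3.2 holds for every $h\in(0,1]$ such that the model is $(\epsilon,R,h)$-separated.* ∎

## 4 Sample Complexity Lower Bound

The lower bound places no condition on $D$.

**Theorem 4.1 (Lower Bound).** *For every distribution $D$ on $\mathbb R^d$, every $\epsilon>0$ and every $\eta\in(0,1/2]$,*
$$n^*(\epsilon)\gtrsim\frac{\eta^5\alpha}{\rho(2\epsilon,(1-\eta)a_-)^2}.$$
*In particular, no sample size suffices if the denominator is zero.*

A tail bound converts this into statements about $|\phi_D|$. The proof is in Appendix C.

**Corollary 4.2 (Fourier Forms).** *Let $0<a<a_-$ and $q>0$. Suppose that $\Pr_D[\|X\|\ge t]\le(\sigma/t)^q$ for all $t>0$. With constants depending only on $\alpha,a,q,d$:*

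1. *$n^*(\epsilon)\gtrsim(\sigma^dI(2\epsilon,a))^{-q/(q+d)}$.*
2. *If $d=1$ and $D$ is $M$-regular, then $n^*(\epsilon)\gtrsim(1+\sigma M)^{-2}\,\delta(2\epsilon,a)^{-2q/(2q+1)}$.*

**Remark 4.3 (Optimality of the Exponents).** The setting of [DIKL26, Theorem 4.1] is $q=d=1$. If $\Delta$ denotes their bound on the $L^2$ norm of $\phi_D$ outside the bands, then $I\le\Delta^2$ for the same shift and $a=\alpha$. Item 1 thus gives $\Delta^{-1}$ in place of their stated $\Delta^{-1/3}$, and item 2 gives $\delta^{-2/3}$.

Proposition D.6 shows that both exponents are optimal. At the other end, a sum of $m$ uniforms needs $\delta^{-(2-1/m)}$ samples (Corollary D.5). A polynomial gap is therefore unavoidable in any general theorem phrased through $\delta$.

The proof of Theorem 4.1 uses three lemmas, all proved in Appendix C. The first turns unused contamination into a common background.

**Lemma 4.4 (Small Norm to Indistinguishability).** *Let $\|v\|\ge2\epsilon$ and $\beta\in(0,1)$. Let $g$ be a signed measure of total mass zero with $\|g\|_1\le2(1-\beta)a_+$. Then*
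$$n^*(\epsilon)\gtrsim\frac{\beta\alpha}{\|(\delta_0-\delta_v-g)*D\|_D^2}.$$

The second sharpens the constant in the Fourier matching lemma of [DIKL26]. The case $N>1$ is needed only for the Gaussian.

**Lemma 4.5 (Fourier Matching).** *Let $N\ge1$ be an integer, $0<\theta_0<1/(2N)$, and $\lambda>2\sin(\pi N\theta_0)/\cos(\pi\theta_0)$. There is a $1$-periodic function $g$ with real Fourier coefficients such that $\|g\|_A\le\lambda$ and $g(\theta)=1-e^{2\pi iN\theta}$ for $|\theta|\le\theta_0$.*

The third inverts the filter away from its zeros.

**Lemma 4.6 (Inverse Filter).** *Let $a=(1-\eta)a_-$ and $a_1=(1-\eta/2)a_-$, where $\eta\in(0,1/2]$. There is a $1$-periodic function $r$ with $r\psi_a=1$ on $\{s\ge a_1\}$ and $\|zr\|_A+\|ar\|_A\lesssim\eta^{-2}$.*

### 4.1 Proof of Theorem 4.1

Take $a,a_1,r$ from Lemma 4.6, and let $\theta_0=\arcsin(a_1)/\pi$. Since $a_-/\sqrt{1-a_-^2}=a_+$, we have
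$$\tan\pi\theta_0=\frac{a_1}{\sqrt{1-a_1^2}}<(1-\eta/2)a_+ .$$
Lemma 4.5 with $N=1$ gives $g$ with $\|g\|_A\le2(1-\eta/2)a_+$ and $g=z$ on $\{s\le a_1\}$. In particular, $g(0)=0$ and $\|g\|_A\le6a$.

Set $m=(z-g)r$. Then $z-g=m\psi_a$, because both sides vanish on $\{s\le a_1\}$ and $r\psi_a=1$ elsewhere. Moreover,
$$\|m\|_A\le\|zr\|_A+6\|ar\|_A\lesssim\eta^{-2}.$$
For any $v$ with $\|v\|\ge2\epsilon$, Lemma A.3(i) therefore gives
$$\|(\delta_0-\delta_v-[g]_v)*D\|_D=\|[m]_v*D^{v,a}\|_D\lesssim\eta^{-2}\|D^{v,a}\|_D .$$
Apply Lemma 4.4 to $[g]_v$ with $\beta=\eta/2$, and optimize over $v$. ∎

# Appendix

Appendix A collects the analytic tools. Appendices B and C supply the proofs deferred from Sections 3 and 4. Appendix D treats the examples.

## A Omitted Facts and Preliminaries

**Fact A.1 (Testing Convex Sets [LC86, §16.4]).** *Let two convex sets of probability densities be at Hellinger distance at least $h$. Then some test on $n$ i.i.d. samples errs with probability at most $e^{-nh^2/2}$ under every member of either set.*

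**Fact A.2 ([DS37]; see [Boa54, §11.4]).** *Let $Y$ be entire of exponential type at most $T$, with $Y$ real and $|Y|\le S$ on $\mathbb R$. Then $Y'^2+T^2Y^2\le T^2S^2$ on $\mathbb R$. Consequently, $\arccos(Y/S)$ is $T$-Lipschitz.*

**Lemma A.3 (Properties of the Norm).** *Let $u,\nu$ be finite signed measures.*

*(i) $\|\cdot\|_D$ satisfies the triangle inequality, and $\|\nu*u\|_D\le\|\nu\|_1\|u\|_D$.*

*(ii) For bounded $f$, $|\int f\,du|\le\|u\|_D\sup_x\|f\|_{L^2(D_x)}$. In particular, $\|\widehat u\|_\infty\le\|u\|_D$. If $D$ has a bounded density $p$, then $\|u\|_2^2\le\|p\|_\infty\|u\|_D^2$.*

*(iii) If $|u|\le D*G$ for a finite positive measure $G$, then $\|u\mathbf 1_E\|_D^2\le\|G\|_1\,(D*G)(E)$ for every Borel set $E$.*

*(iv) If $D(\mathcal B(r))\ge1/2$ and $u$ is a function supported in $\mathcal B(R)$, then $\|u\|_D^2\le2\operatorname{vol}(\mathcal B(R+r))\|u\|_2^2$.*

*Proof.* Call $(c,Q)$ admissible for $u$ if $|\int f\,du|\le c\|f\|_{L^2(D*Q)}$ for all bounded Borel $f$. By $L^2$ duality, $\|u\|_D$ is the infimum of $c$ over admissible pairs.

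(i) If $(c_k,Q_k)$ is admissible for $u_k$, then concavity of the square root shows that $(c_1+c_2,\frac{c_1Q_1+c_2Q_2}{c_1+c_2})$ is admissible for $u_1+u_2$. If $(c,Q)$ is admissible for $u$ and $\|\nu\|_1=1$, then
$$\Big|\int f\,d(\nu*u)\Big|\le c\int\|f(\cdot+y)\|_{L^2(D*Q)}\,d|\nu|(y)\le c\|f\|_{L^2(D*Q*|\nu|)}.$$

(ii) Every $D*Q$ is a mixture of the $D_x$, and its density is at most $\|p\|_\infty$.

(iii) Take $Q=G/\|G\|_1$ in (1).

(iv) Take $Q$ uniform on $\mathcal B(R+r)$. On $\mathcal B(R)$, the density of $D*Q$ is at least $1/(2\operatorname{vol}\mathcal B(R+r))$. ∎

**Lemma A.4 (Explicit Form for $d=1$).** *Let $D$ be $M$-regular with $D([-r,r])\ge1/2$. Put $u_j=\|u\|_{L^2[j,j+1]}$, and let $\|u\|_W=\sum_ju_j$ be the Wiener amalgam norm. Then*
$$(1+M)^{-1/2}\|u\|_W\le\|u\|_D\le(2+4r)^{1/2}\|u\|_W,\qquad \|u\|_W\lesssim\|\widehat u\|_2+\|\widehat u'\|_2 .$$

*Proof.* The density $q$ of any $D*Q$ has variation at most $M$. Its essential suprema $q_j$ on the intervals $[j,j+1]$ therefore sum to at most $1+M$. By Cauchy–Schwarz,
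$$\int\frac{u^2}q\ge\sum_j\frac{u_j^2}{q_j}\ge\frac{\|u\|_W^2}{1+M}.$$
Conversely, take $Q=\sum_j(u_j/\|u\|_W)\,\mathrm{Unif}[j-r,j+1+r]$. Then $q\ge u_j/((2+4r)\|u\|_W)$ on $[j,j+1]$, which gives the second inequality. Finally, $\|u\|_W\lesssim\|(1+|x|)u\|_2$ by Cauchy–Schwarz, and Plancherel's theorem gives the last inequality. ∎

The next lemma is a form of the Carlson–Beurling inequality. Fix $a\in(0,1)$ and put $w=\max(s,a)$. Call a Lipschitz $1$-periodic function $m$ *$B$-tame* if $|m|\le Ba/w$ and $|m'|\le B/w$ almost everywhere.

**Lemma A.5.** *A $B$-tame function satisfies $\|m\|_A\lesssim B$. Moreover, $m_j=(1-a/s)_+(2a/z)^j$ satisfies $\|m_j\|_A\lesssim j+1$ for all $j\ge0$, and $\|\psi_a\|_A\lesssim1$.*

*Proof.* Since $s(\theta)\ge2|\theta|$ on $[-\frac12,\frac12]$, we have $\int_0^1w^{-2}\le2/a$. Thus $\|m\|_2^2\le2B^2a$ and $\|m'\|_2^2\le2B^2/a$ over one period. Split the Fourier coefficients at index $1/a$. Cauchy–Schwarz and Parseval's identity give
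$$\|m\|_A\lesssim a^{-1/2}\|m\|_2+a^{1/2}\|m'\|_2\lesssim B.$$

The function $1-m_0=a/w$ is $\pi$-tame. For $j\ge1$, the function $m_j$ vanishes where $s\le a$. Elsewhere $|m_j|\le a/w$ and $|m_j'|\le|m_0'|+j|z'/z|\le\pi(j+1)/w$. Finally, $\psi_a=zm_0$ and $\|z\|_A=2$. ∎

Since $\|D\|_D\le1$, it follows that $\rho\lesssim1$ always.

## B Omitted Content from Section 3

*Proof of Claim 3.4.* Assume $\epsilon\le2R$. Take $n=\lceil Cdh^{-2}\log(d(2+MR)/(h\tau))\rceil$. For a large universal $C$, this ensures
$$2M\gamma\le h^2/4,\qquad (1+2R/\gamma)^de^{-nh^2/8}\le\tau/2 .$$
Separation applied to $D$ and $D_v$ with $\|v\|=\epsilon$ gives $h^2\le\|D-D_v\|_1\le M\epsilon$. Hence $2\gamma\le\epsilon/4$.

Moving the clean location by at most $2\gamma$ moves a contaminated distribution by at most $\sqrt{2M\gamma}\le h/2$ in Hellinger distance. So every pair of models tested in Step 3 is at distance at least $h/2$.

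Let $x\in\mathcal C$ be within $\gamma$ of $\mu$. Let $P'\in\mathcal P_x$ have the same outliers as the true distribution $P$. Under $P'$, Fact A.1 and a union bound show that $x$ loses a test with probability at most $\tau/2$. Also, $d_{\rm TV}(P^{\otimes n},P'^{\otimes n})\le nM\gamma/2=\tau/2$. So the output contains $\mu$ with probability at least $1-\tau$.

Two undefeated points are less than $\epsilon-2\gamma$ apart, so the output has diameter less than $\epsilon$. ∎

**Remark B.1 (Unbounded Means).** Choose $r$ with $\Pr_D[|X_i|>r]\le(1-2\alpha)/4$ for each $i$. Coordinate $i$ of a contaminated sample is then within $r$ of $\mu_i$ with probability at least $\frac12+\frac{1-2\alpha}4$. By Hoeffding's inequality, the coordinatewise median of $O((1-2\alpha)^{-2}\log(d/\tau))$ samples is within $R=r\sqrt d$ of $\mu$ with probability $1-\tau$. We recenter at this point and continue with fresh samples. The extra cost is absorbed in Theorem 3.2, because $\rho\lesssim1$ and $1-a_+/a\le2(1-2\alpha)$.

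## C Omitted Content from Section 4

*Proof of Lemma 4.4.* The positive and negative parts $g^\pm$ each have mass $\|g\|_1/2$. Put $\lambda=\alpha-(1-\alpha)\|g\|_1/2\ge\beta\alpha$. For any distribution $Q$, define
$$P_0=D*\big((1-\alpha)(\delta_0+g^-)+\lambda Q\big),\qquad P_1=D*\big((1-\alpha)(\delta_v+g^+)+\lambda Q\big).$$
Then $P_0\in\mathcal P_0$, $P_1\in\mathcal P_v$, and both dominate $\lambda D*Q$. Their difference is $(1-\alpha)u$, where $u=(\delta_0-\delta_v-g)*D$. Hence
$$H^2(P_0,P_1)=\int\frac{(dP_0-dP_1)^2}{(\sqrt{dP_0}+\sqrt{dP_1})^2}\le\frac1{4\lambda}\int\Big(\frac{du}{d(D*Q)}\Big)^2d(D*Q).$$
The open $\epsilon$-balls about $0$ and $v$ are disjoint. A successful estimator on $n$ samples therefore forces
$$\tfrac13\le d_{\rm TV}(P_0^{\otimes n},P_1^{\otimes n})\le\sqrt n\,H(P_0,P_1).$$
Optimizing over $Q$ proves the lemma. ∎

*Proof of Lemma 4.5.* Let $Z$ be the closed subspace of real sequences in $\ell^1(\mathbb Z)$ whose Fourier series vanish on $[-\theta_0,\theta_0]$. Write $e_j$ for the unit sequences. It suffices to show that
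$$\operatorname{dist}(e_0-e_N,Z)\le\frac{2\sin(\pi N\theta_0)}{\cos(\pi\theta_0)}.$$
By Hahn–Banach, this distance equals $y_0-y_N$ for some real sequence $y$ that annihilates $Z$ and has $\|y\|_\infty\le1$.

Fix $\theta_1\in(\theta_0,1/(2N))$. Choose a real even Schwartz function $k$ whose transform equals $1$ on $[-\theta_0,\theta_0]$ and is supported in $[-\theta_1,\theta_1]$. Then $Y(x)=\sum_jy_jk(x-j)$ is bounded on $\mathbb R$ and entire of exponential type at most $2\pi\theta_1$. By Poisson summation, $(k(l-j))_j-e_l\in Z$ for every integer $l$. Hence $Y(l)=y_l$.

Let $S=\sup_{\mathbb R}|Y|$, which we may assume is positive. By Fact A.2, $\arccos(\pm Y/S)$ is $2\pi\theta_1$-Lipschitz. Points where $|Y|$ approaches $S$ lie within $1/2$ of an integer, where $|Y|\le1$. It follows that $S\cos(\pi\theta_1)\le1$. The same Lipschitz bound gives
$$|Y(0)-Y(N)|\le2S\sin(\pi N\theta_1).$$
Combine these two inequalities and let $\theta_1\downarrow\theta_0$. ∎

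*Proof of Lemma 4.6.* Put $w_1=\max(s,a_1)$ and
$$r=\frac{\overline z}{4w_1(w_1-a)}.$$
Since $|z|^2=4s^2$, we have $r\psi_a=1$ wherever $s\ge a_1$.

We have $w\le w_1\le2w$ and $w_1-a\ge\eta w_1/2$. Therefore
$$|r|\le\frac1{\eta w},\qquad |r'|\lesssim\frac1{\eta^2w^2},\qquad |(zr)'|\lesssim\frac1{\eta^2w}.$$
Where $s\ge a_1$, we have $0\le zr-1=a/(s-a)\le2a/(\eta w)$. Elsewhere $|zr-1|\le1+2/\eta$ and $a/w\ge1/2$. Thus $ar$ and $zr-1$ are both $O(\eta^{-2})$-tame, and Lemma A.5 applies. ∎

*Proof of Corollary 4.2.* Rescale so that $\sigma=1$. Fix $v$ with $\|v\|\ge2\epsilon$. In this proof, $I$ and $\delta$ denote the integral and the supremum in their definitions, evaluated at this $v$. It suffices to prove the bounds for each such $v$.

The tail bound gives $|\phi_D|\ge1/2$ on a ball of constant radius. If $\|v\|$ exceeds a large constant, then $s(v\cdot\omega)\ge a_-$ on a constant fraction of that ball. In that case $I,\delta\gtrsim1$, and the bounds follow from $n^*\ge1$. So assume $\|v\|\lesssim1$.

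Choose $a<a_1<a_2<a_-$ with $a_2\ge a_-/2$. Let $\chi$ be a smooth, even, periodic function with values in $[0,1]$, equal to $0$ on $\{s\le a_1\}$ and to $1$ on $\{s\ge a_2\}$. Put $u=[\chi]_v*D$. Since $D^{v,a_2}=[\psi_{a_2}]_v*u$, Theorem 4.1 gives
$$n^*(\epsilon)\gtrsim\|u\|_D^{-2}.$$
Also $\|u\|_2^2\lesssim I$ and $\|\widehat u\|_\infty\le\delta$. We may assume $I,\delta>0$, since otherwise $u=0$.

*Item 1.* The coefficients of $\chi$ decay faster than any power. So for $G=|[\chi]_v|$ and $R\ge1$, the measure $D*G$ has mass $O(R^{-q})$ outside $\mathcal B(R)$. Parts (iii) and (iv) of Lemma A.3 give
$$\|u\|_D\lesssim R^{d/2}\|u\|_2+R^{-q/2}.\tag{3}$$
If $I<1$, take $R=I^{-1/(q+d)}$. If $I\ge1$, the claim is trivial.

*Item 2.* Let $U_b$ be uniform on $[-b/2,b/2]$, with $b\le1$. The function $k=\mathbf 1_{[0,\infty)}-\mathbf 1_{[0,\infty)}*U_b$ is bounded by $1$ and supported in that interval. Hence $\|k\|_D\lesssim\sqrt b$ by Lemma A.3(iv).

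The derivative $p'$ of the density is a measure of norm at most $M$, and $u-u*U_b=[\chi]_v*p'*k$. This difference therefore has $\|\cdot\|_D$-norm $O(M\sqrt b)$. The proof of (3) also applies to $u*U_b$, and $\|u*U_b\|_2\le\delta/\sqrt b$. Thus
$$\|u\|_D\lesssim M\sqrt b+\delta\sqrt{R/b}+R^{-q/2}.$$
Take $R=\delta^{-2/(2q+1)}$ and $b=R^{-q}$. ∎

## D Applications to Well-Known Distributions

We first prove the entries of Table 1, and then give two examples that limit what $\delta$ can express.

**Corollary D.1 (Gaussian).** *For $D=\mathcal N(0,1)$ and fixed $\alpha\in(0,1/2)$,*
$$\lim_{\epsilon\to0}\ \epsilon^2\log n^*(\epsilon)=\arcsin^2\Big(\frac\alpha{1-\alpha}\Big).$$

*Proof.* Here $\phi_D(\omega)=e^{-2\pi^2\omega^2}$. Fix $a_+<a<A<1$. The frequency $\omega=\arcsin(A)/(\pi v)$ and (2) give
$$\rho(2\epsilon,a)\ge2(A-a)\,e^{-\arcsin^2(A)/(2\epsilon^2)}.$$
Apply Theorem 3.2 with $2\epsilon$, output the midpoint, and let $A\downarrow a_+$. This gives the upper bound.

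For the lower bound, fix $0<\vartheta<\arcsin(a_+)/\pi$. Apply Lemma 4.5 with $\theta_0=\vartheta/N$ and $N$ large. This gives $g$ with $\|g\|_A\le2(1-\beta)a_+$, for some $\beta>0$ independent of $\epsilon$. The measure $\nu=\delta_0-\delta_{2\epsilon}-[g]_{2\epsilon/N}$ has norm at most $4$, and its transform vanishes for $|\omega|\le T=\vartheta/(2\epsilon)$.

Hence $\nu*D=\nu*p_T$, where $\widehat p_T(\omega)=\phi_D(\omega)\min\{1,(|\omega|-T+1)_+\}$. Lemmas A.3(i) and A.4 give $\|\nu*D\|_D\le e^{-(2\pi^2-o(1))T^2}$. By Lemma 4.4, $\log n^*\ge(\pi^2\vartheta^2-o(1))/\epsilon^2$. Now let $\pi\vartheta\uparrow\arcsin(a_+)$. ∎

For the next examples, bisection removes the logarithm from the upper bound.

**Lemma D.2 (Bisection).** *Let $d=1$, $\epsilon\le1/3$ and $V\ge1/\epsilon$. Suppose that for each $t\in[\epsilon,1/3]$ there is a function $f_t$ with*
$$\operatorname{sgn}(\mu)\,\mathbf E_Pf_t\ge1,\qquad \mathbf E_Pf_t^2\le V\epsilon/t$$
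*whenever $t\le|\mu|\le3t$ and $P\in\mathcal P_\mu$. Given an initial estimate within $1/2$ of $\mu$, one can achieve mean squared error $O(\epsilon^2)$ with $O(V)$ samples.*

*Proof.* Let $t_j=(3/2)^j\epsilon$, and let $J$ be the largest index with $t_J\le1/3$. The initial error is at most $3t_J$.

For $j=J,\dots,0$, draw $O((j+1)(2/3)^jV)$ fresh samples and center them at the current estimate. Estimate $\mathbf Ef_{t_j}$ by median of means, and move the current estimate by $t_j$ in the direction of the resulting sign.

If the current error lies in $[t_j,3t_j]$, the sign is correct with probability at least $1-4^{-j-1}$. If the error is below $t_j$, either sign will do. Barring a failure, the new error is at most $2t_j=3t_{j-1}$.

If the first failure occurs at stage $j$, the final error is at most $3t_j+\sum_{i\le j}t_i\le6t_j$. So the mean squared error is at most $4\epsilon^2+\sum_j36t_j^2\,4^{-j-1}=O(\epsilon^2)$. ∎

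We build $f_t$ as follows. Fix a smooth even density $k$ supported in $[-1,1]$ and nonincreasing on $[0,1]$. Put $\Phi(y)=2\int_0^yk$. Then $\Phi$ is odd and nondecreasing, $|\Phi|\le1$, and $\Phi(y)\ge y$ on $[0,1]$.

For $b\le1\le\Lambda$, call $f$ a *$(b,\Lambda)$-probe* if $F(y)=\mathbf E_{D_y}f$ equals $\Phi(y/b)$ for $|y|\le1$ and satisfies $|F|\le\Lambda$ everywhere. Suppose that $\alpha\Lambda\le1/4$ and $t\le b\le t/(2\alpha\Lambda)$. For $t\le|\mu|\le1$ and $P\in\mathcal P_\mu$,
$$\operatorname{sgn}(\mu)\,\mathbf E_Pf\ge\frac{3t}{4b}-\alpha\Lambda\ge\frac t{4b}.$$
So we may take $f_t=4bf/t$.

For the initial estimate, use Theorem 3.2 and Remark B.1 with contamination level $1/4$, threshold $1/2$ and accuracy $1/2$. This covers all $\alpha\le1/4$, because the models are nested. For both families below, the frequency $\omega=1/(5v)$ and (2) show that $\rho(1/2,1/2)>0$. The initial estimate thus costs $O_D(\log(1/\tau))$ samples.

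**Corollary D.3 (Laplace).** *Let $D$ have i.i.d. coordinates with density $p(x)=e^{-|x|}/2$. For $\alpha\le1/4$ and $\epsilon\le\alpha/(2\sqrt d)$, we have $n^*(\epsilon)=\Theta(\alpha d^{3/2}/\epsilon^3)$.*

*Proof. Upper bound.* In one dimension, $p-p''=\delta_0$. So for $F=\Phi(\cdot/b)$, the function $f=F-F''$ is a $(b,1)$-probe. Every contaminated density is at most $1/2$, which gives $\mathbf E_Pf^2\lesssim b^{-3}$. With $b=\min(1,t/(2\alpha))$ we obtain $\mathbf E_Pf_t^2\lesssim t^{-2}+\alpha t^{-3}$.

Initialize all coordinates with $O(\log2d)$ samples. Then apply Lemma D.2 to each coordinate with accuracy $c\epsilon/\sqrt d$, for a small constant $c$. By Markov's inequality for the total squared error,
$$n^*(\epsilon)\lesssim d/\epsilon^2+\alpha d^{3/2}/\epsilon^3\lesssim\alpha d^{3/2}/\epsilon^3.$$

*Lower bound.* Put $t=2\epsilon/\sqrt d$, so that $dt\le\alpha$. Let $Y$ equal $1$ with probability $1-\alpha$, and $-(1-\alpha)/\alpha$ otherwise. Then $\mathbf EY=0$, $\mathbf E|Y|\le2$, $\mathbf EY^2\le1/\alpha$ and $|tY|\le1/d$. For $\mu\in\{\pm t\}^d$, let $P_\mu\in\mathcal P_\mu$ be the law of $X+Y\mu$, where $X\sim D$ is independent of $Y$.

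For $|x|\le1$, put $L_x(\xi)=p(\xi-x)/p(\xi)-1$. Then $|L_x|\le2|x|$, and $L_x(\xi)=x\operatorname{sgn}\xi+O(x^2)$ when $|\xi|>|x|$. Consequently,
$$K(x,y):=\int L_xL_y\,p=xy+O\big(|xy|(|x|+|y|)\big),$$
and $K(-x,-y)=K(x,y)$. With $Y'$ an independent copy of $Y$,
$$\chi^2(P_\mu\|D)=\mathbf E\big(1+K(tY,tY')\big)^d-1\lesssim\frac{dt^3}\alpha+\frac{d^2t^4}{\alpha^2}\lesssim\frac{dt^3}\alpha .$$
Here the term $dt^2\,\mathbf E[YY']$ vanishes.

The Varshamov–Gilbert bound gives $e^{d/8}$ sign patterns at pairwise Hamming distance at least $d/4$. The corresponding locations are at least $2\epsilon$ apart. The mutual information between a random pattern and $n$ samples is at most $n\max_\mu\chi^2(P_\mu\|D)$. For large $d$, Fano's inequality gives $n\gtrsim\alpha/t^3$. For bounded $d$, the same bound follows by testing $P_\mu$ against $P_{-\mu}$, since $H^2(P_\mu,P_{-\mu})\lesssim t^3/\alpha$. ∎

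**Remark D.4 (The Factor $d$ Is Necessary).** Fix $\alpha\le1/4$ and $a$, and let constants depend on them. For the product Laplace distribution, let $u_i=[\psi_a]_{v_i}*p$ be the $i$-th marginal of $D^{v,a}$. Put $t_i=\min(|v_i|,1)$ and $\Sigma=\sum_it_i^3$. Since $\widehat p(\omega)=(1+4\pi^2\omega^2)^{-1}$,
$$\|u_i\|_2^2\asymp t_i^3,\qquad \|u_i*p\|_\infty\le\int|\psi_a(v_i\omega)|\,\widehat p(\omega)^2d\omega\lesssim t_i^3 .$$
So $f(x)=\sum_iu_i(x_i)$ has $\int f\,dD^{v,a}\asymp\Sigma$. By independence of the coordinates, $\sup_x\mathbf E_{D_x}f^2\lesssim\Sigma+\Sigma^2$. Lemma A.3(ii) gives $\|D^{v,a}\|_D^2\gtrsim\min(\Sigma,1)$, and Hölder's inequality then gives $\rho(\epsilon,a)^2\gtrsim\epsilon^3/\sqrt d$. In the range of Corollary D.3, this means $n^*(\epsilon)\gtrsim d/\rho(\epsilon,a)^2$.

**Corollary D.5 (Sums of Uniforms).** *Let $D=\mathrm{Unif}[-1,1]^{*m}$ and $\alpha\le1/4$. If $m=1$ and $\epsilon\le1/3$, then $n^*(\epsilon)=\Theta(1/\epsilon)$. If $m\ge2$ and $\epsilon\le\alpha^2$, then*
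$$n^*(\epsilon)=\Theta_m(\alpha^{2m-2}/\epsilon^{2m-1}),$$
*and Theorem 4.1 with $\eta=1/2$ is tight up to a constant depending on $m$.*

*Proof.* All constants may depend on $m$.

*Lower bound.* For $m=1$, use $d_{\rm TV}(D,D_{2\epsilon})=\epsilon$. For $m\ge2$, let $a=a_-/2\asymp\alpha$ and $u=D^{2\epsilon,a}$. The function $\phi_D(\omega)=(\sin(2\pi\omega)/(2\pi\omega))^m$ and its derivative are both $O((1+|\omega|)^{-m})$. The filter $\psi_a$ is $4\pi$-Lipschitz and vanishes for $|\theta|\le a/\pi$. Lemma A.4 therefore gives
$$\|u\|_D^2\lesssim\epsilon^2\int_{a/(2\pi\epsilon)}^\infty\omega^{2-2m}\,d\omega\lesssim\epsilon^{2m-1}\alpha^{3-2m}.$$
Now apply Theorem 4.1.

*Upper bound.* Let $p$ be the density of $D$. The derivative $q=p^{(m-1)}$ is a step function with knots $-m,-m+2,\dots,m$. Its successive nonzero values are $2^{-m}(-1)^j\binom{m-1}j$ for $0\le j<m$. At a knot $x_0$, let $J$ be the jump of $q$ and $\bar q$ the average of its one-sided limits. With $k_b=k(\cdot/b)/b$, set
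$$f(x)=\frac2J\Big(\bar q-(-1)^{m-1}k_b^{(m-1)}(x-x_0)\Big).$$
Integration by parts gives $\mathbf E_{D_y}f=\frac2J(\bar q-(q*k_b)(x_0-y))$. So $f$ is a $(b,\Lambda)$-probe with $\Lambda=2\|q-\bar q\|_\infty/|J|$.

Use the knot $x_0=-m$ if its value of $\Lambda$ satisfies $\alpha\Lambda\le1/4$. Otherwise $\alpha\gtrsim1$, and we use a knot that separates the largest and smallest values of $q$. Such a knot exists by unimodality of the binomial coefficients, and it has $\Lambda=1$.

In both cases, when $|\mu|\le3t\le3b$, the contaminated density is $O(\alpha+b^{m-1})$ on $[x_0-b,x_0+b]$. Since $\|k_b^{(m-1)}\|_2^2\asymp b^{1-2m}$, we get
$$\mathbf E_Pf_t^2\lesssim(\alpha b^{3-2m}+b^{2-m})/t^2 .$$
For $m=1$, take $b=t$, which gives $V\asymp1/\epsilon$.

For $m\ge2$, take $b=\min(1,t/(2\alpha\Lambda))$. The bracket is then nonincreasing in $t$. At $t=\epsilon$ we have $b\asymp\epsilon/\alpha$ and $b^{m-1}\le\alpha$, so the bracket is $O(\alpha(\epsilon/\alpha)^{3-2m})$. This gives $V\asymp\alpha^{2m-2}\epsilon^{1-2m}$. Lemma D.2 at accuracy $c\epsilon$ and Markov's inequality finish the proof. ∎

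For fixed $a<1$, the set $\{\omega:s(v\omega)\ge a\}$ contains an interval of length $\asymp1/|v|$ around $1/(2|v|)$. Somewhere on that interval, $|\phi_D|\gtrsim\min(1,|v|)^m$. Hence $\delta(\epsilon,a)\gtrsim\epsilon^m$, and for fixed $\alpha$ we obtain $n^*\gtrsim\delta^{-(2-1/m)}$, as claimed in Remark 4.3.

**Proposition D.6 (Uniform Distribution on a Ball).** *Let $d\ge2$, $\alpha\le1/4$ and $\epsilon\le1$, and let $D$ be uniform on $\mathcal B(\sqrt d)$. Then $n^*(\epsilon)=\widetilde O(d/\epsilon)$. On the other hand, $\delta(\epsilon,a)\le2^{-d/2}$ whenever $\epsilon\le a/\sqrt d$.*

*Proof.* Let $E=\mathcal B(\sqrt d)\setminus(\mathcal B(\sqrt d)+v)$. Then
$$D(E)=d_{\rm TV}(D,D_v)=\Pr[|X_1|\le\|v\|/2]\asymp\min(1,\|v\|),$$
because $X_1$ is symmetric and log-concave with variance $d/(d+2)$. In particular, $M=O(1)$.

Every $P_0\in\mathcal P_0$ gives $E$ mass at least $(1-\alpha)D(E)$. Every $P_1\in\mathcal P_v$ gives it mass at most $\alpha D(E)$. Thus $H^2(P_0,P_1)\gtrsim\epsilon$ for $\|v\|\ge\epsilon$. Claim 3.4 and Remark B.1 give the upper bound.

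With $y=2\pi\sqrt d\,\|\omega\|$, we have $\phi_D(\omega)=\Gamma(\frac d2+1)(2/y)^{d/2}J_{d/2}(y)$. The Bessel function is bounded by $1$, and $\Gamma(\frac d2+1)\le(\frac d2)^{d/2}$. Hence $|\phi_D|\le(d/y)^{d/2}$. If $\|v\|=\epsilon\le a/\sqrt d$ and $s(v\cdot\omega)\ge a$, then $y\ge2d$. ∎

**Proposition D.7 (Corollary 4.2 Is Sharp for $q=d=1$).** *Fix a sufficiently small $\alpha>0$ and any $a\in(0,1)$, and let $\epsilon=a/100$. For all large $N$, there is a distribution on $\mathbb R$ with $\mathbf E|X|=O(1)$ and $M=O(1)$ such that*
$$\delta(2\epsilon,a)\lesssim N^{-3/2}\sqrt{\log N},\qquad I(2\epsilon,a)\lesssim N^{-2},\qquad n^*(\epsilon)\lesssim N\log N .$$

*Proof.* Let $p_0(x)=\frac32(\sin(\pi x)/(\pi x))^4$, a density whose transform is supported in $[-2,2]$. Let $x_j=j+U_j$ for $1\le j\le N$, with the $U_j$ i.i.d. uniform on $[0,1]$. Add $N$ narrow spikes to $p_0$:
$$p=\Big(1-\frac1N\Big)p_0+\frac1N\sum_{j=1}^N\mathbf 1_{[x_j,\,x_j+1/N]} .$$
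The first moment and the variation of $p$ are $O(1)$.

*Fourier bounds.* The condition $s(2\epsilon\omega)\ge a$ forces $|\omega|>2$, where only the spikes contribute to $\phi_D$. Their squared $L^2$ norm is at most $2N^{-2}$, which bounds $I$.

Put $T(\omega)=\sum_je^{2\pi i\omega x_j}$. For $|\omega|>2$,
$$|\phi_D(\omega)|\le N^{-1}\min(N^{-1},|\omega|^{-1})\,|T(\omega)|,\qquad |\mathbf ET(\omega)|=\Big|\int_1^{N+1}e^{2\pi i\omega x}dx\Big|\le1 .$$
The function $T$ is $O(N^2)$-Lipschitz. Hoeffding's inequality on a grid of mesh $N^{-2}$ shows that, with probability $1-o(1)$, $|T|\lesssim\sqrt{N\log N}$ throughout $2<|\omega|\le N^2$. For $|\omega|>N^2$, the bound $|T|\le N$ suffices. This proves the bound on $\delta$.

*Sample bound.* With probability $1-o(1)$, at least $N/10$ indices $j\ge N/2$ have $U_j\in[\frac14,\frac12]$. Fix an outcome with this property and the preceding one. Let $E$ be the union of the corresponding spike intervals.

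Then $D(E)\ge1/(10N)$. Also $\sup_xD_x(E)\lesssim1/N$, because the spikes have total mass $1/N$ and the suprema of $p_0$ over consecutive unit intervals have bounded sum. For $\epsilon\le|v|\le1/5$ and large $N$, the set $E-v$ misses every spike, so $D_v(E)\lesssim N^{-4}$.

For such $v$, every $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_v$ therefore satisfy
$$P_0(E)\ge\frac1{20N},\qquad P_1(E)\lesssim\frac\alpha N+N^{-4}.$$
For small $\alpha$, the model is thus $(\epsilon,\frac1{10},h)$-separated with $h^2\asymp1/N$. The median of $O(1)$ samples is within $1/10$ of $\mu$ with probability $0.9$, because the observed distribution is within total variation distance $\alpha+1/N$ of $p_0(\cdot-\mu)$. Claim 3.4 now gives $n^*(\epsilon)\lesssim N\log N$. ∎
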